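# Differential Inclusion Problems with Joint $L^1$ and Constraint Perturbations: Subdifferential Estimates and Exact Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the G-subdifferential and the singular G-subdifferential of the value function of a differential inclusion problem in which the inclusion undergoes a nonadditive $L^1$ perturbation while the endpoint or state constraints are translated. The right-hand side is compact convex valued and Lipschitz in the state. In the parameter it need only have a closed graph and linear growth. This answers a question of Ye and Zhu and removes their semicontinuity hypothesis on the Hamiltonian.

We also prove converses when the dependence on the parameter is Lipschitz and the perturbations include shifts of the state and linear distortions of the velocity. At zero shift and distortion, the Hamiltonian multipliers are exactly the G-normals to the graph of the solution map. For two classes of problems convex in the state, they are exactly the G-subgradients of the value function.

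**Key words:** value function, differential inclusion, Hamiltonian inclusion, G-subdifferential, endpoint and state constraints, bilevel problems.

**AMS subject classification:** 49K40, 49K21, 49J52.

## 1 Introduction

Estimating the subgradients of a value function by multipliers is a basic problem of dynamic optimization. Finite-dimensional perturbations were treated by Clarke and Loewen [8, 9], and additive $L^2$ perturbations of the dynamics by Clarke [6] and Loewen [15]. For control systems with smooth data, Ye [20] allowed nonadditive $L^2$ perturbations, and Borwein and Zhu [3] allowed additive $L^1$ perturbations. Problems with linear dynamics are studied in [16, 18], and dependence on the initial state in [17].

The closest work is that of Ye and Zhu [22, Theorem 2.2]. They estimate the G-subdifferential under nonadditive $L^1$ perturbations of a differential inclusion. They assume a free right endpoint, a Lipschitz cost, Lipschitz dependence on the parameter, and upper semicontinuity of the partial generalized gradients of the Hamiltonian. Their Remark 2.2 leaves open the case in which the endpoint and the inclusion are both perturbed.

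Theorem 2.1 below settles that case. It needs none of these four assumptions and no constraint qualification, and it covers state constraints as well. Its estimate is contained in that of [22] whenever the latter applies, and can be strictly smaller.

We then ask whether every multiplier is needed. For a sufficiently rich Lipschitz family of perturbations, Theorem 2.2 shows that the Hamiltonian inclusion describes the normal cone to the graph of the solution map exactly, with no convexity in the state or the parameter. Theorem 2.3 gives an exact formula for the subdifferential of the value function of problems convex in the state. Their dependence on the parameter may be nonsmooth and nonconvex, and their solutions and multipliers need not be unique. We know of no earlier exact formulas in this generality.

Several tools are borrowed. Exact penalization combined with Ekeland's principle follows Clarke [5], and mollification of nonsmooth dynamics goes back to Warga. The convexifying effect of Lyapunov's theorem on subdifferentials is known for integral functionals [4, 11]. The concavity inequality used for Theorem 2.3 is that of Arrow's sufficiency theorem [1].

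The results are stated in §2 and applied to a bilevel problem in §3. Technical lemmas are collected in §4, and §5 contains the main proofs. The Appendix compares our multiplier rule with two alternatives.

## 2 Statement of the problem and the main results

Write $L^1=L^1([0,1],R^m)$ and $\mathcal C=C([0,1],R^n)$. Products of Banach spaces carry the sum norm, and $B$ is the closed Euclidean unit ball. An *arc* is an absolutely continuous element of $\mathcal C$ vanishing at $0$. For $\beta\in L^1$ let $S(\beta)$ be the set of arcs satisfying
$$\dot x(s)\in F(s,x(s),\beta(s))\quad\text{a.e. in }[0,1],$$
and let $\Gamma\subset L^1\times\mathcal C$ be the graph of $S$. Given a Banach space $Z$ and $u\in Z$, consider
$$P(\beta,u)\qquad\text{minimize } g(Ax+u)\quad\text{subject to } x\in S(\beta).$$
Its value is $V(\beta,u)$, and its set of solutions of finite cost is $\Sigma(\beta,u)$. The following hypotheses are in force throughout.

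**(A1)** $A:\mathcal C\to Z$ is bounded and linear, and $g:Z\to R\cup\{+\infty\}$ is lower semicontinuous.

**(A2)** $F$ is $\mathcal L\times\mathcal B$ measurable with nonempty compact convex values, and $F(s,\cdot,\cdot)$ has closed graph.

**(A3)** There are nonnegative integrable functions $k,\phi$ and a constant $c\ge0$ such that
$$F(s,x,b)\subset F(s,x',b)+k(s)|x-x'|B,\qquad F(s,0,b)\subset(\phi(s)+c|b|)B.$$

Some results also use the following hypothesis.

**(A4)** For some constant $\kappa$, $\ F(s,x,b)\subset F(s,x,b')+\kappa(1+|x|)|b-b'|B$.

Constraints are incorporated in $g$. For example, $Z=R^n\times\mathcal C$ and $Ax=(x(1),x)$ allow the constraints $x(1)+u_1\in C_1$ and $x(s)+u_2(s)\in X(s)$ with arbitrary closed sets $C_1$ and $X(s)$.

The Hamiltonian
$$H(s,x,p,b):=\max\{\langle p,v\rangle:v\in F(s,x,b)\}$$
is upper semicontinuous in $z=(x,p,b)$. Let $\partial H(s,z)$ be the convex hull of the limits of Fréchet supergradients of $H(s,\cdot)$ at points $z_j\to z$ with $H(s,z_j)\to H(s,z)$. Under (A4), $H(s,\cdot)$ is locally Lipschitz and this set is Clarke's generalized gradient. For locally Lipschitz functions, $\partial$ always denotes that gradient.

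**Definition 2.1** Let $x\in S(\beta)$ and let $\mu\in\mathcal C^*$ be a vector measure. The set $Q_\beta(x,\mu)$ consists of those $q\in L^\infty$ for which there is an integrable $w$ such that
$$p(s):=-\mu((s,1])+\int_s^1w(t)\,dt\tag{1}$$
satisfies
$$(w(s),\dot x(s),q(s))\in\partial H(s,x(s),p(s),\beta(s))\quad\text{a.e.}\tag{2}$$

If $Ax=x(1)$ and $\mu=A^*\zeta$, then (1) says that $-\dot p=w$ and $-p(1-)=\zeta$. The joint inclusion (2) occurs in [22, Theorem 3.1] as a necessary condition for a bilevel problem.

We write $N_G$, $\partial_G$ and $\partial_G^\infty$ for Ioffe's G-normal cone, G-subdifferential and singular G-subdifferential (see §4.1).

**Theorem 2.1** *Assume (A1)–(A3). Then $V$ is lower semicontinuous on $L^1\times Z$. Suppose that $V(\beta,u)<\infty$ and*
$$(-q,\zeta,-\lambda)\in N_G\big(\operatorname{epi}V,(\beta,u,V(\beta,u))\big).$$
*Then there is $x\in\Sigma(\beta,u)$ such that*
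$$(\zeta,-\lambda)\in N_G\big(\operatorname{epi}g,(Ax+u,g(Ax+u))\big),\qquad q\in Q_\beta(x,A^*\zeta).$$
*In particular,*
$$\partial_GV(\beta,u)\subset\bigcup_{x\in\Sigma(\beta,u)}\{(-q,\zeta):\zeta\in\partial_Gg(Ax+u),\ q\in Q_\beta(x,A^*\zeta)\},\tag{3}$$
*and the same holds with $\partial_G^\infty$ on both sides.*

Call $P(\beta,u)$ *normal* if its value is finite and $Q_\beta(x,A^*\zeta)=\emptyset$ whenever $x\in\Sigma(\beta,u)$ and $0\ne\zeta\in\partial_G^\infty g(Ax+u)$. Put
$$\mathcal Q(\beta,u):=\bigcup\{Q_\beta(x,A^*\zeta):x\in\Sigma(\beta,u),\ \zeta\in\partial_Gg(Ax+u)\}.$$

**Corollary 2.1** *Assume (A1)–(A4) and $\dim Z<\infty$. If $P(\beta,u)$ is normal, then $V$ is Lipschitz near $(\beta,u)$, and*
$$-\partial_GV(\cdot,u)(\beta)\subset\mathcal Q(\beta,u),\qquad-\partial V(\cdot,u)(\beta)\subset\mathrm{cl}^*\mathrm{co}\,\mathcal Q(\beta,u).$$

**Remark 2.1.** Take $Ax=x(1)$, $u=0$ and $g$ Lipschitz, so that normality is automatic. Hypotheses (H1)–(H4) of [22] imply (A1)–(A4). Their remaining hypothesis (H5) is the upper semicontinuity of $\partial_{x,p}H$ and $\partial_bH$. Taking limits of gradients and convex hulls, we see that it gives $\partial H\subset\partial_{x,p}H\times\partial_bH$. Hence Corollary 2.1 contains Theorem 2.2 and Corollary 2.1 of [22].

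**Remark 2.2.** If the values of $F$ are not convex, Theorem 2.1 applies to the lower semicontinuous envelope of $V$, with $\Sigma$ the set of relaxed solutions. Indeed, by the relaxation theorem each trajectory $x$ of $\mathrm{co}\,F$ is a uniform limit of trajectories $x_j$ of $F$. Replacing $u$ by $u+A(x-x_j)$ shows that the envelope is the value function for $\mathrm{co}\,F$.

For the converses we require the perturbations to include errors in the state and in the gain.

**(A5)** The parameter is $b=(b^1,b^2,b^3)\in R^n\times R^{n\times n}\times R^l$, and
$$F(s,x,b)=(I+b^2)F_0(s,x+b^1,b^3)\qquad\text{when }|b^1|,|b^2|\le1.$$

We denote the Hamiltonian of $F_0$ by $h$. Any $F_0$ satisfying (A2)–(A4) with $k,\phi$ bounded and $c=0$ generates an $F$ satisfying (A2)–(A5): replace $b^1,b^2$ in the formula by their projections onto the unit balls.

**Theorem 2.2** *Assume (A2)–(A5), and let $\beta=(0,0,\gamma)\in L^1$. For every $x\in S(\beta)$,*
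$$N_G(\Gamma,(\beta,x))=\{(-q,-\mu):\mu\in\mathcal C^*,\ q\in Q_\beta(x,\mu)\}.$$

**Theorem 2.3** *Assume (A1)–(A5). Let $g$ be convex, $\beta=(0,0,\gamma)\in L^1$ and $V(\beta,u)<\infty$. Then (3) is an equality in each of the following cases.*

(i) *$Ax=x(1)$, $Z=R^n$, and $F_0(s,x,b^3)=C(s,b^3)x+U(s,b^3)$ for a matrix function $C$ and a multifunction $U$.*

(ii) *The last coordinate is a running cost: $F_0$ does not depend on $x_n$, $Z=Z_0\times R$,*
$$Ax=(A_0(x_1,\dots,x_{n-1}),x_n(1)),\qquad g(z,t)=g_0(z)+t,$$
*and $h(s,\cdot,p,b^3)$ is concave whenever $p_n<0$.*

Case (ii) allows convex endpoint and state constraints.

## 3 Application to bilevel dynamic problems

Let $\dim Z<\infty$ and let $f:Z\to R$ be locally Lipschitz. Consider
$$(BL)\qquad\text{minimize } f(Ax)\quad\text{subject to }\beta\in L^1,\ x\in\Sigma(\beta,0).$$
Unlike in [22, §3], the lower level may have endpoint constraints. Put $V_0=V(\cdot,0)$. Following [20, 21], call a solution $(\beta,x)$ *partially calm with modulus* $\nu>0$ if it is a local minimizer on $\Gamma$ of
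$$(\beta',x')\mapsto f(Ax')+\nu\,(g(Ax')-V_0(\beta')).$$

**Theorem 3.1** *Assume (A1)–(A4). Let $(\beta,x)$ solve (BL). Suppose that $P(\beta,0)$ is normal and that $(\beta,x)$ is partially calm with modulus $\nu$. Then there is $\zeta\in\partial_Gf(Ax)+\nu\,\partial_Gg(Ax)$ such that*
$$Q_\beta(x,A^*\zeta)\cap\nu\,\mathrm{cl}^*\mathrm{co}\,\mathcal Q(\beta,0)\ne\emptyset.$$

**Proof.** By Corollary 2.1, $V_0$ is Lipschitz near $\beta$. Put $\chi(t)=t^2/(1+t^2)$. Add a state variable with $\dot x'_0=\chi(|x'-x(s)|)$, and let $\tilde V_0$ be the value function for the cost $f(Ax')+\nu g(Ax')+Tx'_0(1)$.

By Lemma 4.2(b), $x_0'(1)$ is bounded away from zero when $\beta'$ is near $\beta$ and $x'\in S(\beta')$ lies outside a fixed neighborhood of $x$. Also $f(Ax')$ is bounded and $g(Ax')\ge V_0(\beta')$. So for large $T$ the function $\tilde V_0-\nu V_0$ has a local minimum at $\beta$, and $x$ gives the only solution of the new problem at $\beta$.

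The term added to the Hamiltonian is smooth and has zero gradient along $x$. Hence the sets $Q_\beta$ along $x$ are unchanged, and the new problem is normal. The sum rule gives $0\in\partial_G\tilde V_0(\beta)-\nu\,\partial V_0(\beta)$. Apply Corollary 2.1 to both functions. ∎

## 4 Preliminaries and technical results

### 4.1 A description of G-normals

Let $f$ be Lipschitz near a point $z$ of a Banach space. Ioffe's definition [12] can be written as follows. We have $z^*\in\partial_Gf(z)$ if, for every finite-dimensional subspace $E$ and every $\varepsilon>0$, there is $z'$ with $\|z'-z\|<\varepsilon$ such that
$$e\mapsto f(z'+e)-\langle z^*,e\rangle+\varepsilon\|e\|$$
has a local minimum on $E$ at $0$.

For a closed set $\Omega$ with distance function $d_\Omega$, put
$$N_G(\Omega,z)=\bigcup_{M>0}M\,\partial_Gd_\Omega(z).$$
This is the convention of [14]. In [12] this cone is called the nucleus, and its weak$^*$ closure is also used. For lower semicontinuous $f$, the sets $\partial_Gf(z)$ and $\partial_G^\infty f(z)$ consist of the $z^*$ for which $(z^*,-1)$, respectively $(z^*,0)$, is G-normal to the epigraph at $(z,f(z))$.

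We use the following facts from [12, 14].

- For locally Lipschitz $f$ the two definitions agree, $\partial_G^\infty f=\{0\}$, and $\partial f=\mathrm{cl}^*\mathrm{co}\,\partial_Gf$.
- For locally Lipschitz functions, $\partial_G(f_1+f_2)\subset\partial_Gf_1+\partial_Gf_2$, and every partial G-subgradient is a component of a full one.
- In finite dimensions these objects are the usual limiting ones.
- For convex sets, $N_G$ is the normal cone of convex analysis.

The next lemma is a variant of Ioffe's observation that only points of $\Omega$ are needed to compute $\partial_Gd_\Omega$.

**Lemma 4.1** *Let $z\in\Omega$ and $M>0$. Then $z^*\in M\partial_Gd_\Omega(z)$ if and only if, for every finite-dimensional $E$ and $\varepsilon>0$, there are $z'\in\Omega$ with $\|z'-z\|<\varepsilon$ and $\delta\in(0,\varepsilon)$ such that*
$$\langle z^*,e\rangle\le Md_\Omega(z'+e)+\varepsilon\delta\qquad(e\in E,\ \|e\|\le\delta).$$

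**Proof.** If $z^*\in M\partial_Gd_\Omega(z)$, there are $z''$ within $\varepsilon/3$ of $z$ and $\delta<\varepsilon$ such that
$$\langle z^*,e\rangle\le M\big(d_\Omega(z''+e)-d_\Omega(z'')\big)+\varepsilon\delta/3\qquad(e\in E,\ \|e\|\le\delta).$$
Choose $z'\in\Omega$ with $\|z'-z''\|\le d_\Omega(z'')+\eta$. The difference in parentheses is at most $d_\Omega(z'+e)+\eta$, and a small $\eta$ gives the condition.

Conversely, minimize $Md_\Omega(z'+e)-\langle z^*,e\rangle+2\varepsilon\|e\|$ over the $\delta$-ball of $E$. Comparison with $e=0$ shows that a minimizer $e_0$ has norm at most $\delta/2$. Thus $z'+e_0$ satisfies the definition of $\partial_G(Md_\Omega)(z)$ with $2\varepsilon$ in place of $\varepsilon$. ∎

In particular, $M$ may always be increased.

### 4.2 Trajectories and relaxation

Put $\theta(s,x,b)=\phi(s)+k(s)|x|+c|b|$, so that $F(s,x,b)\subset\theta(s,x,b)B$. We often omit the variable $s$ from functions of time.

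**Lemma 4.2** (a) *For every arc $y$ and $\beta\in L^1$ there is $x\in S(\beta)$ with*
$$\|x-y\|_\infty\le \exp(\|k\|_1)\int_0^1d(\dot y,F(s,y,\beta))\,ds.$$

(b) *If $\beta_i\to\beta$ in $L^1$ and $x_i\in S(\beta_i)$, then along a subsequence $x_i\to x\in S(\beta)$ uniformly and $\dot x_i\to\dot x$ weakly in $L^1$.*

(c) *Under (A4), $S$ is Lipschitz for the Hausdorff distance on bounded subsets of $L^1$.*

**Proof.** Part (a) is Filippov's theorem [10]. Gronwall's inequality bounds the trajectories for bounded $\beta$, so (c) follows from (a).

In (b), the $\dot x_i$ are uniformly integrable by (A3). Pass to a subsequence along which $\dot x_i$ converges weakly and $\beta_i$ converges a.e. Since $F(s,\cdot,\cdot)$ is upper semicontinuous with closed convex values, Mazur's lemma shows that the limit is a trajectory. ∎

**Lemma 4.3** (a) *Let $\Theta\subset[0,1]\times R^d$ be $\mathcal L\times\mathcal B$ measurable with nonempty sections $\Theta_s$, and let $\psi:\Theta\to R^N$ be measurable and integrably bounded. Every measurable selection of $\overline{\mathrm{co}}\,\psi(s,\Theta_s)$ is a weak $L^1$ limit of functions $\psi(\cdot,\omega_j(\cdot))$, where the $\omega_j$ are measurable selections of $\Theta_s$.*

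(b) *Let $\rho_s$ be a measurable family of probability measures on a compact set $W\subset R^d$. There are measurable $\omega_j:[0,1]\to W$ such that*
$$\int_0^1\psi(s,\omega_j(s))\,ds\to\int_0^1\!\!\int_W\psi(s,\omega)\,\rho_s(d\omega)\,ds$$
*for every integrably bounded $\psi$ that is measurable in $s$ and continuous in $\omega$.*

Part (a) follows by applying Aumann's theorem on set-valued integrals [2] on the intervals of finer and finer partitions. Part (b) is the density of ordinary controls among relaxed controls [19, Theorem IV.2.6].

### 4.3 A penalized Hamiltonian

Fix $M\ge1$ and put $R=(M+1)\exp(\|k\|_1)$ and $K=M+c(R+1)$. For $|p|\le R+1$ define
$$H^K(s,x,p,b)=\sup_{b'}\{H(s,x,p,b')-K|b'-b|\}.$$
With $\theta=\theta(s,x,b)$, the expression in braces is at most $|p|\theta-|b'-b|$, and at $b'=b$ it is at least $-|p|\theta$. So the supremum is attained, and every maximizer satisfies
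$$|b'-b|\le2(R+1)\theta.\tag{4}$$

The function $H^K$ is measurable in $s$ by the projection theorem, and it is convex in $p$. It is Lipschitz in $x$, $p$ and $b$ with respective ranks $k(s)|p|$, $(1+2c(R+1))\theta$ and $K$. Put
$$L(s,x,v,b)=\max_{|p|\le R}\{\langle p,v\rangle-H^K(s,x,p,b)\}.$$
Then $L\ge0$, and $L=0$ when $v\in F(s,x,b)$.

**Lemma 4.4** (a) *For every arc $y$ and $\beta\in L^1$,*
$$Md_\Gamma(\beta,y)\le\int_0^1L(s,y,\dot y,\beta)\,ds.$$

(b) *If $|p|\le R$, $v\in F(s,x,b)$ and $(w,v,q)\in\partial H^K(s,x,p,b)$, then $(w,v,q)\in\partial H(s,x,p,b)$.*

**Proof.** (a) Let $\Theta_s$ be the compact set of pairs $(v,b')$ such that $v\in F(s,y(s),b')$ and (4) holds at $(y(s),\beta(s))$. Let $T_s$ be the convex hull of its image under $(v,b')\mapsto(v,K|b'-\beta(s)|)$. Then $H^K(s,y,p,\beta)=\max_{(v,t)\in T_s}\{\langle p,v\rangle-t\}$. The minimax theorem gives
$$L(s,y,\dot y,\beta)=\min_{(v,t)\in T_s}\{R|\dot y-v|+t\}.$$

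Choose a measurable minimizer $(v,t)$. By Lemma 4.3(a) there are $\beta_j\in L^1$ and $v_j\in F(s,y,\beta_j)$ with $(v_j,K|\beta_j-\beta|)\to(v,t)$ weakly. The arcs $y_j=y+\int_0^\cdot(v_j-v)$ converge uniformly to $y$, and
$$d(\dot y_j,F(s,y_j,\beta_j))\le|\dot y-v|+k|y_j-y|.$$
By Lemma 4.2(a),
$$Md_\Gamma(\beta,y)\le K\|\beta_j-\beta\|_1+M\|y_j-y\|_\infty+R\int_0^1(|\dot y-v|+k|y_j-y|)\,ds.$$
Let $j\to\infty$.

(b) Fix $s$ and write $z=(x,p,b)$. By [5, Theorem 2.5.1], $(w,v,q)$ is a convex combination, with positive weights, of vectors $(w',v',q')=\lim\nabla H^K(z_j)$, where $z_j=(x_j,p_j,b_j)\to z$.

For one such vector let $b_j'$ be a maximizer at $z_j$. We may assume that $b_j'\to b'$. For small $\Delta$,
$$H((x_j,p_j,b_j')+\Delta)\le H^K(z_j+\Delta)+K|b_j'-b_j|,$$
with equality at $\Delta=0$. Hence $\nabla H^K(z_j)$ is a Fréchet supergradient of $H$ at $(x_j,p_j,b_j')$. Since $H$ is positively homogeneous in $p$,
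$$\langle p_j,\nabla_pH^K(z_j)\rangle=H(x_j,p_j,b_j')=H^K(z_j)+K|b_j'-b_j|.$$
In the limit, $\langle p,v'\rangle=H^K(z)+K|b'-b|$.

The weighted average of these numbers is $\langle p,v\rangle\le H(z)\le H^K(z)$. Therefore $H^K(z)=H(z)$, and $b'=b$ for each vector in the combination. Thus $(x_j,p_j,b_j')\to z$ and $H(x_j,p_j,b_j')\to H(z)$, as the definition of $\partial H$ requires. ∎

### 4.4 Stability of the Hamiltonian inclusion

**Lemma 4.5** (a) *Let $\mathcal H(s,\cdot)$ be Lipschitz near $z(s)$. Suppose that $z_i\to z$ a.e., $\sigma_i\to0$, $f_i\to f$ weakly in $L^1$, and $f_i(s)\in\overline{\mathrm{co}}\,\partial\mathcal H(s,z_i(s)+\sigma_iB)$ a.e. Then $f(s)\in\partial\mathcal H(s,z(s))$ a.e.*

(b) *Assume (A4). If $(\beta_i,x_i)\to(\beta,x)$ in $\Gamma$, $\mu_i\to\mu$ in norm, and each $Q_{\beta_i}(x_i,\mu_i)$ is nonempty, then $Q_\beta(x,\mu)$ is nonempty.*

**Proof.** Part (a) follows from upper semicontinuity of the generalized gradient and Mazur's lemma.

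In (b), inclusion (2) gives $|w_i|\le k|p_i|$ and $|q_i|\le\kappa(1+|x_i|)|p_i|$. By (1) and Gronwall's inequality the $p_i$ are uniformly bounded. Along a subsequence, $w_i$ and $\dot x_i$ converge weakly, $q_i$ converges weak$^*$, and $p_i,\beta_i$ converge a.e. Apply (a). ∎

Finally, Fubini's theorem shows that (1) implies
$$\langle\mu,y\rangle=\int_0^1\big(\langle w,y\rangle-\langle p,\dot y\rangle\big)\,ds\qquad\text{for every arc }y.\tag{5}$$

## 5 Proofs of the main results

### Proof of Theorem 2.1

By Lemma 4.2, $S(\beta)$ is nonempty and compact, finite values of $V$ are attained, and $V$ is lower semicontinuous.

**Step 1. Separating the cost from the dynamics.** Put $Y=Z\times R$ and $D=\operatorname{epi}g$, and identify $Ax$ with $(Ax,0)\in Y$. Then
$$\Omega:=\operatorname{epi}V=\{(\beta',d'-Ax'):(\beta',x')\in\Gamma,\ d'\in D\}.\tag{6}$$
Let $\alpha=\max\{1,\|A\|\}$. If $a'=d'-Ax'$ as in (6), then
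$$d_\Omega(\beta',a'+\eta)\le d_D(d'+\eta),\qquad d_\Omega(\beta'+e,a'-A\xi)\le\alpha\,d_\Gamma(\beta'+e,x'+\xi).$$

Write $a=(u,V(\beta,u))$, $a^*=(\zeta,-\lambda)$ and $\mu=A^*\zeta$. Choose $M$ with $(-q,a^*)\in M\partial_Gd_\Omega(\beta,a)$. Given $\varepsilon>0$ and finite-dimensional subspaces $E_1\subset L^1$, $E_2\subset\mathcal C$, $E_3\subset Y$, apply Lemma 4.1 to $E_1\times(AE_2+E_3)$. We obtain $\delta$ and $(\beta',a')$, and hence $x'$ and $d'$, such that
$$\langle a^*,\eta\rangle\le Md_D(d'+\eta)+\varepsilon\delta$$
on the $\delta$-ball of $E_3$, and
$$-\langle q,e\rangle-\langle\mu,\xi\rangle\le M\alpha\,d_\Gamma(\beta'+e,x'+\xi)+\varepsilon\delta$$
on the $(\delta/\alpha)$-ball of $E_1\times E_2$.

Regard these points as a net indexed by $(E_1,E_2,E_3,\varepsilon)$. Since $\beta'\to\beta$, Lemma 4.2(b) gives $d(x',S(\beta))\to0$. So a subnet of the $x'$ converges to some $x\in S(\beta)$. Along it $d'\to a+Ax\in D$, whence $x\in\Sigma(\beta,u)$. Lemma 4.1 now yields
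$$a^*\in N_G(D,a+Ax),\qquad(-q,-\mu)\in N_G(\Gamma,(\beta,x)).$$
It remains to show, for every $(\beta,x)\in\Gamma$, that
$$(-q,-\mu)\in N_G(\Gamma,(\beta,x))\ \Longrightarrow\ q\in Q_\beta(x,\mu).\tag{7}$$

**Step 2. Approximate multipliers.** Let $(-q,-\mu)\in M\partial_Gd_\Gamma(\beta,x)$ with $M\ge1$, and use the notation of §4.3. Take increasing finite-dimensional subspaces $E_i$ with dense union in $L^1\times\mathcal C$, and numbers $\varepsilon_i\downarrow0$ with $\varepsilon_i<1/7$. Lemma 4.1 supplies $(\beta_i,x_i)\in\Gamma$ and $\delta_i<\varepsilon_i$.

Let $\mathcal B_i$ be the ball of triples $(e,\xi,y)$, with $(e,\xi)\in E_i$ and $y$ an arc, defined by
$$\|e\|_1+\|\xi\|_\infty+\|\dot y-\dot x_i\|_1\le\delta_i.$$
By Lemma 4.4(a), the functional
$$M\|y-x_i-\xi\|_\infty+\int_0^1L(s,y,\dot y,\beta_i+e)\,ds+\langle q,e\rangle+\langle\mu,\xi\rangle\tag{8}$$
is at least $-\varepsilon_i\delta_i$ on $\mathcal B_i$. It vanishes at the center.

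For $0<\sigma<1$ let $H_\sigma$ be the convolution of $H^K$ in $(x,p,b)$ with a smooth probability density supported in $\sigma B$. Put
$$L_\sigma(s,x,v,b)=\max_{|p|\le R}\{\langle p,v\rangle-H_\sigma(s,x,p,b)-\tfrac\sigma2|p|^2\}.$$
The maximizer $p$ is unique. Hence $L_\sigma$ is $C^1$ in $(x,v,b)$, with gradient $(-\nabla_xH_\sigma,\,p,\,-\nabla_bH_\sigma)$. These components are bounded by $(R+1)k(s)$, $R$ and $K$. The associated integral functional is therefore Lipschitz and Gâteaux differentiable.

Moreover, $|L_\sigma-L|\le\text{const}\cdot\sigma(1+k+\theta)$. Choose $\sigma_i<\varepsilon_i$ so that replacing $L$ by $L_{\sigma_i}$ changes (8) by at most $\varepsilon_i\delta_i$ on $\mathcal B_i$.

The center minimizes the modified functional to within $3\varepsilon_i\delta_i$. Ekeland's principle gives a point $(e_i,\xi_i,y_i)$, within $\delta_i/2$ of the center, that minimizes the modified functional plus $6\varepsilon_i$ times the distance to this point. Let $p_i(s)$ be the maximizer in $L_{\sigma_i}(s,y_i,\dot y_i,\beta_i+e_i)$, and set
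$$(w_i,v_i,q_i)=\nabla H_{\sigma_i}(s,y_i,p_i,\beta_i+e_i).$$

The nondifferentiable terms are convex and continuous. The convex sum rule therefore gives $\mu_i\in\mathcal C^*$ with $\|\mu_i\|\le M$ such that
$$|\langle q-q_i,e\rangle+\langle\mu-\mu_i,\xi\rangle|\le6\varepsilon_i\|(e,\xi)\|\qquad\text{on }E_i,\tag{9}$$
and, for every arc $y$,
$$\Big|\langle\mu_i,y\rangle+\int_0^1(\langle p_i,\dot y\rangle-\langle w_i,y\rangle)\,ds\Big|\le6\varepsilon_i\|\dot y\|_1.$$
The last inequality means that
$$\Big|p_i(s)+\mu_i((s,1])-\int_s^1w_i\Big|\le6\varepsilon_i\quad\text{a.e.}\tag{10}$$

**Step 3. Passage to the limit.** We have $|w_i|\le k(|p_i|+\sigma_i)$. By (10) and Gronwall's inequality,
$$|p_i|+\sigma_i\le(M+7\varepsilon_i)\exp(\|k\|_1)<R.$$
The constraint $|p|\le R$ is thus inactive, and $\dot y_i=v_i+\sigma_ip_i$.

By (9) and boundedness, $(q_i,\mu_i)\to(q,\mu)$ weak$^*$. Also $y_i\to x$ uniformly, and $v_i\to\dot x$ weakly by Lemma 4.2(b). Pass to a subsequence along which $w_i\to w$ weakly in $L^1$, $\beta_i+e_i\to\beta$ a.e., and the variation measures $|\mu_i|$ converge weak$^*$.

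Outside the countably many atoms of the last limit, $\mu_i((s,1])\to\mu((s,1])$. So (10) shows that $p_i$ converges a.e. to the function $p$ in (1). Lemma 4.5(a) gives $(w,\dot x,q)\in\partial H^K(s,x,p,\beta)$ a.e. Since $\dot x\in F(s,x,\beta)$, Lemma 4.4(b) gives (2). This proves (7) and the theorem. ∎

### Proof of Corollary 2.1

**Step 1. A bound on partial subgradients.** Let $\zeta$ be a Fréchet subgradient of $V(\beta',\cdot)$ at $u'$. Apply Theorem 2.1 to $F(s,x,\beta'(s))$, regarded as independent of the parameter. This gives $x'\in\Sigma(\beta',u')$ with $\zeta\in\partial_Gg(Ax'+u')$. It also gives $p,w$ satisfying (1) for $\mu=A^*\zeta$, with $(w,\dot x')\in\partial_{x,p}H(s,x',p,\beta')$.

A partial generalized gradient lies in the projection of the full one [5, Proposition 2.3.16]. By measurable selection, $Q_{\beta'}(x',A^*\zeta)\ne\emptyset$.

We claim that for some $\eta>0$ all such $\zeta$ are bounded by one constant, provided that
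$$\|\beta'-\beta\|_1<\eta,\qquad\|u'-u\|<\eta,\qquad V(\beta',u')<V(\beta,u)+\eta.$$
Otherwise there are $(\beta_i,u_i)\to(\beta,u)$ with $V(\beta_i,u_i)\to V(\beta,u)$, and corresponding $x_i,\zeta_i$ with $\|\zeta_i\|\to\infty$. Along a subsequence, $x_i\to x\in\Sigma(\beta,u)$ and $\zeta_i/\|\zeta_i\|\to\zeta\in\partial_G^\infty g(Ax+u)$. The sets $Q$ are positively homogeneous in $\mu$, so Lemma 4.5(b) gives $Q_\beta(x,A^*\zeta)\ne\emptyset$. This contradicts normality.

**Step 2. Lipschitz continuity.** Put $W=\min\{V,V(\beta,u)+\eta\}$. A Fréchet subgradient of $W(\beta',\cdot)$ near $u$ is either zero or one of those bounded in Step 1. A lower semicontinuous function with bounded subgradients on an open ball is Lipschitz there [7, Theorem 1.7.3]. Thus $W(\beta',\cdot)$ is Lipschitz near $u$, uniformly for $\beta'$ near $\beta$.

Let $x'\in\Sigma(\beta',u')$ and let $\beta''$ be near $\beta$. Lemma 4.2(c) gives $x''\in S(\beta'')$ with $\|x''-x'\|_\infty\le\ell\|\beta''-\beta'\|_1$, for a fixed $\ell$. Then
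$$W(\beta'',u'+A(x'-x''))\le W(\beta',u').$$
If $V(\beta',u')=\infty$, then $W(\beta'',u')\le W(\beta',u')$ trivially. Hence $W$ is jointly Lipschitz near $(\beta,u)$, and so coincides with $V$ near that point. The two inclusions follow from (3) and the facts in §4.1. ∎

### Proof of Theorem 2.2

One inclusion is (7). For the other, let $q\in Q_\beta(x,\mu)$, with $p,w$ as in Definition 2.1. By (A5),
$$H(s,x,p,b)=h(s,x+b^1,(I+b^2)^Tp,b^3)\qquad(|b^1|,|b^2|\le1).$$
The chain rule [5, Theorem 2.3.10] therefore gives
$$q=(w,\,p\dot x^T,\,r),\qquad(w,\dot x,r)\in\partial h(s,x,p,\gamma)\quad\text{a.e.}\tag{11}$$

**Step 1. Moving the trajectory to points of differentiability.** On the set where $p(s)\ne0$, let $\Theta_s$ consist of the points of differentiability of $h(s,\cdot)$ within distance $j^{-1}\min\{1,|p(s)|\}$ of $(x,p,\gamma)(s)$. Then $\partial h(s,x,p,\gamma)\subset\overline{\mathrm{co}}\,\nabla h(s,\Theta_s)$. These gradients have an integrable bound independent of $j$.

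Lemma 4.3(a) and a diagonal choice give selections $(\hat x_j,\pi_j,\gamma_j)$ such that
$$(w_j,v_j,r_j):=\nabla h(s,\hat x_j,\pi_j,\gamma_j)\to(w,\dot x,r)\quad\text{weakly in }L^1.$$
Put $J_j=p(\pi_j-p)^T/|p|^2$. Then $(I+J_j)^Tp=\pi_j$ and $|J_j|\le1/j$.

Where $p(s)=0$, (11) forces $w=0$ and $r=0$. There we put $\hat x_j=x$, $\gamma_j=\gamma$, $J_j=0$ and $(w_j,v_j,r_j)=(0,\dot x,0)$.

Now define
$$x_j=\int_0^\cdot(I+J_j)v_j,\qquad\beta_j=(\hat x_j-x_j,\,J_j,\,\gamma_j),$$
$$q_j=(w_j,\,pv_j^T,\,r_j),\qquad\mu_j=\mu+(w_j-w)\,ds.$$
Both $x_j-x$ and $\beta_j-\beta$ tend to zero uniformly. For large $j$ we have $x_j\in S(\beta_j)$ and $\langle p,\dot x_j\rangle=H(s,x_j,p,\beta_j)$. Moreover, $H(s,\cdot,p(s),\cdot)$ is differentiable at $(x_j(s),\beta_j(s))$ with gradient $(w_j(s),q_j(s))$.

By (A4) the $q_j$ are bounded in $L^\infty$. Hence $(q_j,\mu_j)$ is bounded and converges weak$^*$ to $(q,\mu)$. The triple $(p,w_j,\mu_j)$ satisfies (1).

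**Step 2. The normal inequality.** Fix finite-dimensional subspaces $E_1\subset L^1$ and $E_2\subset\mathcal C$. There is an integrable $\hat e$ such that
$$|e(s)|\le\hat e(s)\|e\|_1\qquad(e\in E_1).\tag{12}$$
Fix a large $j$. For $e\in E_1$ and $y\in S(\beta_j+e)$, identity (5) gives
$$\begin{aligned}\langle\mu_j,y-x_j\rangle&\ge\int_0^1\big(\langle w_j,y-x_j\rangle-H(s,y,p,\beta_j+e)+H(s,x_j,p,\beta_j)\big)\,ds\\&=-\langle q_j,e\rangle+o(\|y-x_j\|_\infty+\|e\|_1).\end{aligned}$$
The last step uses differentiability, (12) and dominated convergence.

By Lemma 4.2(c), there is $\ell$ such that $d(y,S(\beta'))\le\ell\,d_\Gamma(\beta',y)$ for $(\beta',y)$ near $(\beta,x)$. Given a small $(e,\xi)\in E_1\times E_2$, take for $y$ a point of $S(\beta_j+e)$ nearest to $x_j+\xi$. Then $\|y-x_j\|_\infty\le(\ell+1)\|(e,\xi)\|$. With $M=1+\ell\sup_j\|\mu_j\|$ we obtain
$$-\langle q_j,e\rangle-\langle\mu_j,\xi\rangle\le Md_\Gamma(\beta_j+e,x_j+\xi)+o(\|(e,\xi)\|).$$
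Choose first $j$ large and then $\delta$ small. Lemma 4.1 gives $(-q,-\mu)\in M\partial_Gd_\Gamma(\beta,x)$. ∎

### Proof of Theorem 2.3

The preceding argument is not enough here, because an optimal trajectory may move much farther than the perturbation. We use rapidly oscillating perturbations, whose average effect is to mollify the Hamiltonian.

Let $x\in\Sigma(\beta,u)$, $\zeta\in\partial_Gg(Ax+u)$, $\mu=A^*\zeta$ and $q\in Q_\beta(x,\mu)$. Take $p,w,r$ as in (1) and (11).

**Step 1. Reduction to a linear cost.** The function
$$\Lambda(\beta')=\min\{\langle\mu,y\rangle:y\in S(\beta')\}$$
is Lipschitz on bounded sets. We claim that the following statement suffices. For every finite-dimensional $E_1\subset L^1$ and $\varepsilon>0$, there are $(\beta',x')\in\Gamma$ within $\varepsilon$ of $(\beta,x)$ and $\delta\in(0,\varepsilon)$ such that
$$\Lambda(\beta'+e)\ge\langle\mu,x'\rangle-\langle q,e\rangle-\varepsilon\delta\qquad(e\in E_1,\ \|e\|_1\le\delta).\tag{13}$$

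Use the notation $\Omega$, $a$ and $a^*=(\zeta,-1)$ from the proof of Theorem 2.1. By (6) and convexity of $g$, the function
$$\Psi(\beta'',a'')=\Lambda(\beta'')-\langle\mu,x\rangle+\langle a^*,a''-a\rangle$$
is nonpositive on $\Omega$. Hence $\Psi\le Md_\Omega$ near $(\beta,a)$ for some $M$.

Put $a'=a+A(x-x')$. Then $(\beta',a')\in\Omega$, and for $\eta\in Y$ inequality (13) gives
$$\Psi(\beta'+e,a'+\eta)\ge-\langle q,e\rangle+\langle a^*,\eta\rangle-\varepsilon\delta.$$
Lemma 4.1 yields $(-q,\zeta)\in\partial_GV(\beta,u)$, proving the claim.

In case (i) with $\zeta=0$, we have $p=0$ and $q=0$, and (13) is trivial. In case (i) with $\zeta\neq0$, the inequality $|\dot p|\le k|p|$ keeps $p$ away from zero. In case (ii), $p_n=-1$ a.e. We may therefore assume that there is $\delta_0>0$ such that, for almost every $s$, $|p(s)|\ge\delta_0$ and $h(s,\cdot,\pi,b^3)$ is concave whenever $|\pi-p(s)|<\delta_0$.

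**Step 2. Choice of mollifiers.** Fix a small $\tau>0$ and put $z=(x,p,\gamma)$. Consider the vectors
$$\int\nabla h(s,z(s)+\omega)\rho(\omega)\,d\omega,$$
where $\rho$ ranges over the smooth probability densities supported in $\tau B$. They form a convex set. By Lebesgue's differentiation theorem its closure contains $\nabla h(s,z(s)+\omega)$ for almost every $\omega\in\tau B$. By [5, Theorem 2.5.1], the closure contains $\partial h(s,z(s))$.

Take a countable $L^1$-dense family of these densities. For each $s$ choose the first member whose vector is within $\tau/2$ of $(w,\dot x,r)(s)$. Where its index exceeds a large bound, use the first member of the family instead. Since the gradients are integrably bounded, we obtain a measurable map $s\mapsto\rho_s$ with finitely many values such that
$$\bar h(s,z'):=\int h(s,z'+\omega)\rho_s(\omega)\,d\omega,\qquad(\bar w,\bar v,\bar r):=\nabla\bar h(s,z(s))$$
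satisfy $\|(\bar w,\bar v,\bar r)-(w,\dot x,r)\|_1\le\tau$.

Define $\bar p$ by (1) with $\bar w$ in place of $w$, so that $|\bar p-p|\le\tau$. For $\omega=(\omega^1,\omega^2,\omega^3)\in\tau B$ put
$$J(s,\omega)=\bar p\,(p-\bar p+\omega^2)^T/|\bar p|^2.$$
Then $(I+J)^T\bar p=p+\omega^2$ and $|J|=O(\tau)$. Set
$$f(s,y)=\int(I+J(s,\omega))\,\nabla_ph\big(s,(y,p(s),\gamma(s))+\omega\big)\rho_s(\omega)\,d\omega,$$
$$\bar x=\int_0^\cdot f(s,x(s))\,ds,\qquad b(s,\omega)=\big(x-\bar x+\omega^1,\ J(s,\omega),\ \gamma+\omega^3\big).$$
Both $\bar x-x$ and $b(s,\omega)-\beta(s)$ are uniformly $O(\tau)$.

The matrix $J$ does not depend on $\omega^1$, so a translation of $y$ can be transferred to $\rho_s$. As only finitely many densities occur, $f(s,\cdot)$ is Lipschitz on bounded sets with an integrable rank.

**Step 3. The averaged problem.** The function
$$\bar H(s,y,\pi,e)=\int H(s,y,\pi,b(s,\omega)+e)\rho_s(\omega)\,d\omega$$
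is the Hamiltonian of a multifunction $\bar F(s,y,e)$ satisfying (A2)–(A4). Let $\bar S(e)$ and $\bar\Lambda(e)$ be the corresponding solution set and linear value. For small $\tau$ and $|e|\le1/2$,
$$\bar H(s,y,\bar p,e)=\bar h\big(s,\ y+x-\bar x+e^1,\ p+(e^2)^T\bar p,\ \gamma+e^3\big).\tag{14}$$
This function is $C^1$ in $(y,e)$ and is concave in $y$ when $e=0$. Its gradient at $(\bar x,0)$ is $(\bar w,\bar q)$, where $\bar q=(\bar w,\bar p\bar v^T,\bar r)$. As $\tau\to0$, $\bar q\to q$ in $L^1$. It stays bounded in $L^\infty$ by (A4), so $\bar q\to q$ weak$^*$.

Differentiation under the integral shows that $\bar H(s,y,\cdot,0)$ has gradient $f(s,y+x-\bar x)$ at $\bar p$. This vector is therefore the unique maximizer of $\langle\bar p,\cdot\rangle$ on $\bar F(s,y,0)$. In particular, $\bar x\in\bar S(0)$ and $\langle\bar p,\dot{\bar x}\rangle=\bar H(s,\bar x,\bar p,0)$. By (5) and concavity, every arc $y$ satisfies
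$$\langle\mu,y-\bar x\rangle\ge\int_0^1\big(\bar H(s,y,\bar p,0)-\langle\bar p,\dot y\rangle\big)\,ds.\tag{15}$$

For $y\in\bar S(0)$ the integrand is nonnegative. It vanishes a.e. only if $\dot y=f(s,y+x-\bar x)$, and uniqueness for this differential equation then forces $y=\bar x$. Thus $\bar x$ is the unique minimizer for $\bar\Lambda(0)$.

By Lemma 4.2, minimizers $y_e$ for $\bar\Lambda(e)$ converge to $\bar x$ as $e\to0$. For $e\in E_1$, (15) gives
$$\begin{aligned}\bar\Lambda(e)-\langle\mu,\bar x\rangle&\ge\int_0^1\big(\bar H(s,y_e,\bar p,0)-\bar H(s,y_e,\bar p,e)\big)\,ds\\&=-\langle\bar q,e\rangle+o(\|e\|_1).\end{aligned}\tag{16}$$
Here we used the continuous differentiability in (14), together with (A4), (12) and dominated convergence.

**Step 4. Realizing the average.** Take $\omega_j$ from Lemma 4.3(b) and put $\beta_j(s)=b(s,\omega_j(s))$. For every interval $\Delta$, $y\in\mathcal C$, $\pi\in R^n$ and $e\in L^1$,
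$$\int_\Delta H(s,y,\pi,\beta_j+e)\,ds\to\int_\Delta\bar H(s,y,\pi,e)\,ds.\tag{17}$$

Any sequence $y_j\in S(\beta_j+e)$ has derivatives bounded by one integrable function. By (A3) and (17), each uniform cluster point $y$ satisfies $\int_\Delta\langle\pi,\dot y\rangle\le\int_\Delta\bar H(s,y,\pi,e)$ for all $\Delta$ and $\pi$. Hence $y\in\bar S(e)$, and
$$\liminf_j\Lambda(\beta_j+e)\ge\bar\Lambda(e).\tag{18}$$
These functions of $e$ are equi-Lipschitz on bounded sets, so (18) holds uniformly on balls of $E_1$.

Next, (17) says that the support functions of the compact convex sets $\int_\Delta F(s,\bar x,\beta_j)\,ds$ converge to that of $\int_\Delta\bar F(s,\bar x,0)\,ds$. The latter set contains $\int_\Delta\dot{\bar x}$. Using partitions refined sufficiently slowly, we obtain selections of $F(s,\bar x,\beta_j)$ whose primitives converge uniformly to $\bar x$. Lemma 4.2(a) then gives $x_j\in S(\beta_j)$ with $x_j\to\bar x$.

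Finally, fix $E_1$ and $\varepsilon$. Choose $\tau$ so small that $\bar q-q$ has norm less than $\varepsilon/4$ on $E_1$ and every $(\beta_j,\bar x)$ is within $\varepsilon/2$ of $(\beta,x)$. Choose $\delta<\varepsilon$ so that the remainder in (16) is at most $\varepsilon\delta/4$ in absolute value on the $\delta$-ball. By (18), inequality (13) holds with $(\beta',x')=(\beta_j,x_j)$ for large $j$. ∎

## 6 Appendix

In these examples $n=2$, the cost is $x_2(1)$, the right endpoint is free, and $V_0=V(\cdot,0)$. Each satisfies (H1)–(H4) of [22], and at $\beta=0$ its only solution is $x=0$. As before, $\chi(t)=t^2/(1+t^2)$.

**Example 6.1 (The estimate is sharper even under (H5)).** Let
$$F(x,b)=\{(v,\ \chi(x_1)+bv):|v|\le1\}.$$
Then $H=|p_1+p_2b|+p_2\chi(x_1)$ satisfies (H5), and the only adjoint arc is $p=(0,-1)$. The estimate of [22] admits every $q$ with $|q|\le1$. Inclusion (2) forces $q=-\dot x_1=0$, so Corollary 2.1 gives $\partial_GV_0(0)=\{0\}$.

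**Example 6.2 (Partial gradients fail without (H5)).** Let
$$F(x,b)=\{(b_2,\ \min\{|x_1|,|b_1|\})\}.$$
Along $x=0$, every element of $\partial_bH$ has first component zero. At $\beta(s)=(ts/2,t)$ with $t>0$, however, $V_0$ has directional derivative $1$ in the constant direction $(1,0)$. Letting $t\downarrow0$ shows that $\partial V_0(0)$, and hence $\partial_GV_0(0)$, contains an element with nonzero first component.

**Example 6.3 (Euler–Lagrange multipliers do not suffice).** For convex valued inclusions, the extended Euler–Lagrange condition is a sharper necessary condition than the Hamiltonian inclusion [13]. One might therefore try to replace (2) by
$$(\dot p,-q)\in\mathrm{co}\{(\eta,\eta'):(\eta,\eta',p)\in N_G(\operatorname{gph}F(s,\cdot,\cdot),(x,\beta,\dot x))\}.\tag{19}$$

Let $\psi(s,\cdot)$ vanish for $b\le0$, equal $2^{-j}\cos(2^js)$ at $b=2^{-j}$ for $j\ge0$, be affine between these points, and be constant for $b\ge1$. It is Lipschitz of rank $3$. Put
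$$F(s,x,b)=\{(v,\ \chi(x_1)+\psi(s,b)v):|v|\le1\}.$$
The function $\chi(x_1)+\psi(s,b)v$ is strictly differentiable at the origin with derivative zero. Thus (19) forces $q=0$.

On the other hand, the constant perturbation $2^{-j}$ and the control $v=-\cos(2^js)$ give
$$V_0(2^{-j})\le4^{-j}-2^{-j}\int_0^1\cos^2(2^js)\,ds.$$
Since $V_0(0)=0$ and the integral tends to $1/2$, $\partial_GV_0(0)$ contains a nonzero element. So (19) cannot replace (2) in Theorem 2.1. Only constant perturbations were used, so the same failure occurs for perturbations of the initial value of an added constant state; compare [17, Conjecture 5.1].

## References

[1] K. J. Arrow and M. Kurz, *Public Investment, the Rate of Return, and Optimal Fiscal Policy*, Johns Hopkins Press, 1970.

[2] R. J. Aumann, Integrals of set-valued functions, *J. Math. Anal. Appl.* **12** (1965), 1–12.

[3] J. M. Borwein and Q. J. Zhu, Variational analysis in nonreflexive spaces and applications to control problems with $L^1$ perturbations, *Nonlinear Anal.* **28** (1997), 889–915.

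[4] N. H. Chieu, The Fréchet and limiting subdifferentials of integral functionals on the spaces $L_1(\Omega,E)$, *J. Math. Anal. Appl.* **360** (2009), 704–710.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[6] F. H. Clarke, Perturbed optimal control problems, *IEEE Trans. Automat. Control* **31** (1986), 535–542.

[7] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.

[8] F. H. Clarke and P. D. Loewen, The value function in optimal control: sensitivity, controllability, and time-optimality, *SIAM J. Control Optim.* **24** (1986), 243–263.

[9] F. H. Clarke and P. D. Loewen, State constraints in optimal control: a case study in proximal normal analysis, *SIAM J. Control Optim.* **25** (1987), 1440–1456.

[10] A. F. Filippov, Classical solutions of differential equations with multivalued right-hand side, *SIAM J. Control* **5** (1967), 609–621.

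[11] E. Giner, Clarke and limiting subdifferentials of integral functionals, *J. Convex Anal.* **24** (2017), 661–678.

[12] A. D. Ioffe, Approximate subdifferentials and applications 3: the metric theory, *Mathematika* **36** (1989), 1–38.

[13] A. D. Ioffe, Euler–Lagrange and Hamiltonian formalisms in dynamic optimization, *Trans. Amer. Math. Soc.* **349** (1997), 2871–2900.

[14] A. D. Ioffe, *Variational Analysis of Regular Mappings*, Springer, 2017.

[15] P. D. Loewen, Perturbed differential inclusion problems, in *Nonsmooth Optimization and Related Topics*, Plenum Press, 1989, 255–263.

[16] M. Moussaoui and A. Seeger, Epsilon-maximum principle of Pontryagin type and perturbation analysis of convex optimal control problems, *SIAM J. Control Optim.* **34** (1996), 407–427.

[17] C. H. J. Pang, Subdifferential analysis of differential inclusions via discretization, arXiv:1112.2116.

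[18] N. T. Toan and B. T. Kien, Subgradients of the value function to a parametric optimal control problem, *Set-Valued Var. Anal.* **18** (2010), 183–203.

[19] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.

[20] J. J. Ye, Optimal strategies for bilevel dynamic problems, *SIAM J. Control Optim.* **35** (1997), 512–531.

[21] J. J. Ye and D. L. Zhu, Optimality conditions for bilevel programming problems, *Optimization* **33** (1995), 9–27.

[22] J. J. Ye and Q. J. Zhu, Perturbed differential inclusion problem with nonadditive $L^1$ perturbations and applications, Report DMS-668-IR, University of Victoria, 1994; journal version, *J. Optim. Theory Appl.* **92** (1997), 189–208. Numbering refers to the report.
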